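# Finite-Length Limits of Decomposition in Two-Sender Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sender unicast index-coding (TSUIC) problem splits into two private sub-problems and one common sub-problem. Let $\ell_1,\ell_2,\ell_3$ be their optimal zero-error codelengths, in bits, for $t$-bit messages. Thapa, Ong, Johnson and Li state that the optimal two-sender codelength is within two bits of $\ell_1+\ell_2+\ell_3$ whenever no receiver of a common message knows a private message. We show that this is false for every $t$, and we determine the true saving.

Under the same hypothesis, the saving is at most $\min\{\ell_3,\max\{\ell_1,\ell_2\}\}+O(\log(\ell_3+2))$ bits. Thus one private sub-problem can absorb the common messages, but the two cannot pool their lengths to do so. Every saving up to this minimum occurs, to first order as the lengths grow with $t$ fixed, even if the sub-problems are undirected and do not interact.

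We extend the lower bound on the codelength to every interaction digraph and to any number of senders with one common message set. For two senders, it is tight to first order for 25 of the 36 interaction digraphs, and for the other 11 under a condition on the lengths. If several receivers may request the same message, it is tight for every interaction digraph, up to a logarithmic number of bits for fixed $t$ and a fixed number of senders.

## I. Introduction

In index coding [2], a sender broadcasts to receivers that already hold some of each other's messages. When the messages are stored at two senders, some are private to one sender and the rest are common to both. This gives three single-sender sub-problems. One would like to solve them separately and then deduce the optimal length of the whole problem from their three optimal lengths. This paper asks how much those three numbers determine when the message size is fixed.

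### A. Prior works

Multi-sender index coding was introduced by Ong et al. [3]. Thapa et al. [1] proposed the division into three sub-problems and classified their interactions by 36 digraphs. For the ten digraphs in which the common sub-problem has no outgoing arc, [1, Th. 5] states that separate coding is optimal to within two bits, for every message size. A version for $K$ senders, with an error of $K$ bits, is stated in [1, Th. 9].

Arunachala et al. [4] completed the asymptotic rates for fully-participated interactions. They also gave finite-length codes for further cases, taking [1, Th. 5] as established. Linear codes are treated in [5].

The closest work on one sender is by Alon et al. [6]. They showed that the 5-cycle needs 3 bits alone but about 2.68 bits per copy when many copies are coded together; see also [7]. Allowing several receivers to request one message, they also built problems with unbounded one-shot length and bounded length per copy. Neither result gives an unbounded saving from joining two unicast problems. A logarithmic upper bound on the related gap between index codes and storage codes appears in [6], [8]. Savings from solving several instances together were found earlier in communication complexity [9].

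### B. Our work and contributions

1. **A lower bound for every interaction digraph (Theorems 1 and 4).** We consider any number of senders with one common message set. Among the private sub-problems that the common receivers know nothing about, only the longest contributes to the possible saving, up to lower-order terms.

2. **The exact range when the common sub-problem has no outgoing arc (Theorems 2 and 5).** For each fixed $t$, we determine to first order all possible values of the optimal length, given the lengths of the sub-problems. This disproves the finite-length parts of [1, Prop. 1, Ths. 5 and 9]. Their asymptotic parts remain true, and we reprove them.

3. **The other interaction digraphs (Theorems 3 and 6).** For two senders, the bound is attained to first order for 15 further digraphs. For the last 11 we prove this only under a condition on the lengths. With shared requests, the bound is attained for all digraphs and all lengths, up to a small additive error.

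Our constructions build on the graph of nearly antipodal binary words and the Hamming-ball independent sets used in [6]. The passage to unicast problems is related to the line-digraph construction in [10]. The lower bound uses a random covering argument in the manner of Lovász [12], applied to boxes as in the construction of dispersers [13].

## II. Problem Definitions and Graphical Representation

### A. Problem setup

We use the model of [1]. Each vertex $v$ of a digraph $D$ is a receiver that requests a message $x_v\in\mathbb F_2^t$. An arc $(u,v)$ means that $u$ knows $x_v$. We call $D$ *undirected* if every arc has its reverse.

The vertices are partitioned into three non-empty sets, which induce $D_1,D_2,D_3$. For $i=1,2$, sender $i$ holds the messages of $D_i$ and $D_3$, and maps them to a word of $p_i$ bits. Every receiver hears both words and must decode without error. Encoders may be non-linear.

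The least value of $p_1+p_2$ is denoted by $\ell^\star$. For a single-sender problem $F$, the optimal length in bits is $\ell(F)$, and $\ell_i=\ell(D_i)$. In the notation of [1], $\ell^\star=t\beta_t(D,G_o)$ and $\ell_i=t\beta_t(D_i)$. Restriction to sub-problems and separate coding give
$$\max\{\ell_1+\ell_2,\ \ell_3\}\le \ell^\star\le \ell_1+\ell_2+\ell_3. \tag{1}$$

We write $F\sqcup F'$ for a disjoint union, $mF$ for $m$ disjoint copies of $F$, and $R(a)$ for the problem with $a$ receivers and no side-information. The symbol $\log$ denotes the base-2 logarithm.

A problem with *shared requests* is defined in the same way, except that a message may be requested by several receivers. A receiver then belongs to the sub-problem of the message it requests. All problems are unicast unless we say otherwise.

### B. Interactions

The *interaction digraph* $H$ has vertices $1,2,3$. It has an arc $i\to j$ if some receiver of $D_i$ knows some message of $D_j$. The interaction is *fully participated* if, for each such arc, every receiver of $D_i$ knows every message of $D_j$.

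**Definition 1 (Attainable value).** Fix $H$, $t$, and a vector $b=(b_1,b_2,b_3)$ of positive reals. A number $b^\star$ is *attainable* if there are numbers $\lambda\to\infty$ and corresponding TSUIC problems such that:

- the interaction is fully participated and has digraph $H$;
- $\ell_i/\lambda\to b_i$ for each $i$, and $\ell^\star/\lambda\to b^\star$.

The message size $t$ stays fixed in this definition.

## III. A Classification of TSUIC Problems and the Main Results

Up to exchanging the senders, there are 36 interaction digraphs. We group them by the arcs at vertex 3. The first group is the one covered by [1, Th. 5].

**Table I. The least attainable value, for every fixed $t$.**

| Arcs at vertex 3 | Digraphs | Least attainable $b^\star$ | Proved for |
|---|---|---|---|
| No outgoing arc | 10 | $b_1+b_2+b_3-\min\{b_3,\max\{b_1,b_2\}\}$ | all $b$ |
| On a 2-cycle | 15 | $\max\{b_1+b_2,b_3\}$ | all $b$ |
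| An outgoing arc, but no 2-cycle | 11 | $\max\{b_1+b_2,b_3\}$ | $b$ satisfying (2) |

The condition in the last row is
$$b_1=b_2\quad\text{or}\quad b_3\le\max\{b_1,\ b_2,\ 2\min\{b_1,b_2\}\}. \tag{2}$$

## IV. Confusion Graphs and Their Coloring

### A. A review

Two message tuples are *confusable* if, for some receiver, they agree on its side-information and differ on its request. The confusion graph $\Gamma_t(F)$ joins confusable tuples. An encoder is valid exactly when confusable tuples receive different codewords. Hence, with or without shared requests [6],
$$\ell(F)=\lceil\log\chi(\Gamma_t(F))\rceil.$$

**Lemma 1.** $\ell(F\sqcup R(a))=\ell(F)+ta$.

*Proof.* The confusion graph consists of $2^{ta}$ copies of $\Gamma_t(F)$, with all edges between different copies. Its chromatic number is therefore $2^{ta}\chi(\Gamma_t(F))$. ∎

### B. Problems whose copies share a codeword

Fix an integer $r\ge2$ and put $k=16r^2$.

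**Definition 2 (Antipodal problem).** A single-sender problem is *$r$-antipodal* if its messages $x_v$ have labels $h_v\in\mathbb F_2^k$ with the following property. For each receiver, requesting $x_u$ say, there is a set $Z$ of at most $r$ coordinates such that every other message unknown to it has a label that differs from $h_u$ in all coordinates outside $Z$.

**Lemma 2.** If $F$ is $r$-antipodal, possibly with shared requests, then for all $m,t\ge1$,
$$\ell(mF)\le 2\log r+4mt+5.$$

We use two $r$-antipodal problems.

- **The unicast problem $G_r$.** Its vertices are the pairs $(h,Z)$ with $h\in\mathbb F_2^k$, $Z\subseteq\{1,\dots,k\}$ and $|Z|\le r$. Two vertices $(h,Z)$ and $(h',Z')$ *clash* if $h$ and $h'$ differ in every coordinate outside $Z\cap Z'$. A receiver knows the messages of all other vertices with which it does not clash. Thus $G_r$ is undirected.

- **The problem $Q_r$ with shared requests, as in [6].** It has one message $x_h$ for each $h\in\mathbb F_2^k$. For each ordered pair $(h,h')$ at Hamming distance at least $k-r$, one receiver requests $x_h$ and knows everything except $x_h$ and $x_{h'}$.

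In both problems the label is $h$.

**Lemma 3.** $\chi(\Gamma_t(G_r))\ge r+2$.

**Lemma 4.** $\chi(\Gamma_t(Q_r))\ge r^2/(4\ln r)$.

Lemmas 2–4 are proved in Appendix A. The proof of Lemma 4 bounds the chromatic number of the graph of nearly antipodal words. That number was conjectured in [6] to have order $r^2$; see also [16]. We need only the weaker bound above, and claim no priority for it.

**Proposition 1.** For every fixed $t$ there are undirected unicast problems $S$ with $\ell(S)\to\infty$ and $\ell(2S)/\ell(S)\to1$.

*Proof.* For large $r$, put $J=\lfloor\log((\log r)/t)\rfloor\ge1$ and $f(j)=\ell(2^jG_r)$. The function $f$ is non-decreasing. Lemma 3 gives $f(0)\ge\log r$, and Lemma 2 gives $f(J)\le6\log r+5$. So some $j<J$ satisfies
$$f(j+1)-f(j)\le\frac{5\log r+5}{J}\le\frac{10}{J}f(j).$$
Take $S=2^jG_r$ and let $r\to\infty$. ∎

**Remark 1.** For $t=1$, Lemmas 2 and 3 give $\ell(G_r)\ge\log r$ and $\lim_m\ell(mG_r)/m\le4$. The unbounded gap of [6, Th. 1.3] therefore occurs already for undirected unicast problems.

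## V. The Optimal Finite-Length Rate for TSUIC

### A. Lower bounds

**Theorem 1.** Suppose that vertex 3 has no outgoing arc in $H$. The interaction may be fully or partially participated. Let $n_3$ be the number of common messages. Then, for every $t$,
$$\ell^\star\ge\ell_1+\ell_2+\ell_3-\min\{\ell_3,\max\{\ell_1,\ell_2\}\}-\log(\ell_3+2)-3, \tag{3}$$
$$\ell^\star\ge\ell_1+\ell_2+\ell_3-\log(tn_3)-3. \tag{4}$$

*Proof.* This is Theorem 4 with $K=2$. ∎

Dividing (4) by $t$ and using (1) gives $\beta(D,G_o)=\beta(D_1)+\beta(D_2)+\beta(D_3)$ as $t\to\infty$. This is the asymptotic part of [1, Th. 5].

### B. Digraphs in which vertex 3 has no outgoing arc

**Theorem 2.** Fix $t$ and any $H$ in which vertex 3 has no outgoing arc. Then $b^\star$ is attainable if and only if
$$b_1+b_2+b_3-\min\{b_3,\max\{b_1,b_2\}\}\le b^\star\le b_1+b_2+b_3.$$
Every such value is attained with undirected sub-problems.

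*Proof.* This is Theorem 5(i) with $K=2$. ∎

**Example 1.** Let $D_1$ and $D_3$ be copies of $S$ from Proposition 1, let $D_2=R(1)$, and let there be no interaction. Sender 1 uses an optimal code for $2S$, and sender 2 sends its message uncoded. Then
$$\ell^\star\le(1+o(1))\ell(S),\qquad \ell_1+\ell_2+\ell_3\ge2\ell(S).$$
Separate coding loses a factor tending to 2, which is the most that (1) allows. In particular, the error in [1, Prop. 1 and Th. 5] is not bounded by two bits.

**Remark 2.** The proof in [1] groups the tuples into blocks by their common messages. It asserts that the number of colors needed is the product of the three chromatic numbers. This would hold if the color sets of any two blocks had to be equal or disjoint. However, the color sets of non-adjacent blocks may overlap in part.

### C. The remaining digraphs

**Theorem 3.** Fix $t$ and any $H$ in which vertex 3 has an outgoing arc. Suppose that vertex 3 lies on a 2-cycle, or that $b$ satisfies (2). Then the least attainable value is $\max\{b_1+b_2,b_3\}$.

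*Proof.* By Theorem 5(ii), it suffices to find $s_i\in[0,b_i]$ with $s_1+s_2=\min\{b_3,b_1+b_2\}$ such that the non-zero amounts at senders not forming a 2-cycle with vertex 3 are equal.

- If vertex 3 lies on a 2-cycle, there is at most one such sender, and any choice works.
- If $b_3\le\max\{b_1,b_2\}$, assign the whole amount to one sender.
- In the other cases of (2), take $s_1=s_2=\min\{b_1,b_2,b_3/2\}$. ∎

## VI. Generalizing the Results to Multiple Senders

We consider the setting of [1, Sec. VI]. There are $K\ge2$ senders, and sender $i$ holds the messages of a private sub-problem $D_i$ and of one common sub-problem $D_c$. All these sub-problems are non-empty. The digraph $H$ has vertices $1,\dots,K,c$, and the definitions of Section II extend directly.

Let $\mathcal O$ be the set of out-neighbors of $c$ in $H$. For $b=(b_1,\dots,b_K,b_c)$, let $\Sigma(b)$ be the sum of all its entries, and define
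$$\Lambda_H(b)=\Sigma(b)-\min\Big\{b_c,\ \sum_{i\in\mathcal O}b_i+\max_{i\notin\mathcal O}b_i\Big\}.$$
Here $i$ ranges over senders, and an empty maximum is zero. Write $\boldsymbol\ell=(\ell_1,\dots,\ell_K,\ell_c)$.

**Theorem 4.** For every $t$ and every interaction, with or without shared requests,
$$\ell^\star\ge\Lambda_H(\boldsymbol\ell)-\log(\ell_c+K)-K-1. \tag{5}$$
If $\mathcal O=\emptyset$ and there are $n_c$ common messages, then also
$$\ell^\star\ge\Sigma(\boldsymbol\ell)-\log(tn_c)-K-1. \tag{6}$$
If $\mathcal O=\emptyset$ and $D_c$ contains an induced $R(a)$, then
$$\ell^\star\ge\ell_1+\dots+\ell_K+ta-K. \tag{7}$$

*Proof.* See Appendix B. ∎

As before, (6) gives the asymptotic part of [1, Th. 9].

To describe the matching constructions, let $W$ consist of $\mathcal O$ together with one sender outside $\mathcal O$ that has the largest $b_i$, if there is one. A *split* of $b$ is a choice of $s_i\in[0,b_i]$, with $s_i=0$ outside $W$, such that
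$$\sum_i s_i=\min\Big\{b_c,\sum_{i\in W}b_i\Big\}=\Sigma(b)-\Lambda_H(b).$$
A split always exists. We call sender $i$ *mutual* if $H$ contains both $i\to c$ and $c\to i$.

**Theorem 5 (Unicast problems).** Fix $K$, $H$ and $t$.

(i) If $\mathcal O=\emptyset$, the attainable values form exactly the interval $[\Lambda_H(b),\Sigma(b)]$.

(ii) If $b$ has a split whose non-zero amounts at non-mutual senders are all equal, then the least attainable value is $\Lambda_H(b)$. This applies to every $H$ when $b_1=\dots=b_K$.

In both parts, undirected sub-problems suffice.

**Theorem 6 (Shared requests).** Take any $K$, $H$, $t$ and any positive vector $L=(L_1,\dots,L_K,L_c)$. There is a problem with shared requests, whose interaction is fully participated with digraph $H$, such that $\boldsymbol\ell$ differs from $L$ in each entry, and $\ell^\star$ differs from $\Lambda_H(L)$, by
$$O\big(K\,(t+\log(\Sigma(L)+2))\big)$$
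bits. The implied constant is absolute.

Theorems 5 and 6 are proved in Appendix C.

## VII. Discussions

- *The role of side-information at the common receivers.* Take $b=(1,1,2)$. With no interaction, the least attainable value is 3. With the single arc $3\to1$, it is 2. The asymptotic formula of [1] gives 4 in both cases. So the boundary between the first and last rows of Table I is invisible asymptotically.

- *Why private lengths cannot be pooled.* Once the common messages are fixed, the possible codewords form a box, because the senders choose their words independently. If a family of boxes has a fixed relative volume, the number of points needed to meet them all is governed by their longest side. This is the source of the maximum in $\Lambda_H$.

- *The scale of the examples.* Our codes are non-linear, and the lengths in our examples are doubly logarithmic in the number of receivers. We have not tried to minimize that number. By (4), when vertex 3 has no outgoing arc, a saving of $s$ bits requires $tn_3\ge2^{s-3}$.

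## VIII. Concluding Remarks and Open Problems

At a fixed message size, the lengths of the three sub-problems need not determine the two-sender length to better than a factor of two. When the common receivers know no private message, we have found the whole range of possibilities to first order, for any number of senders with one common message set. The following questions remain.

- **The last eleven digraphs.** We have not proved that the last row of Table I holds for unicast problems without condition (2). It would suffice to have Proposition 1 at every prescribed length, up to a factor $1+o(1)$. Our proof locates the length only within a constant factor.
- **The error term.** We do not know whether the logarithm in (5) is necessary.
- **General overlaps.** The analogue of $\Lambda_H$ is open when different subsets of senders have different messages in common.

## Appendix A: Proofs of Lemmas 2–4

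We use two standard forms of the Borsuk–Ulam theorem [11]:

- A continuous odd map from the sphere $\mathbb S^n$ to $\mathbb R^n$ has a zero.
- If $n+1$ closed sets cover $\mathbb S^n$, one of them contains a pair of antipodal points.

Hamming distance is denoted by $d$.

### A. Proof of Lemma 2

Divide a message tuple of $mF$ into $mt$ binary *layers*, one for each copy and bit position. For a layer $z=(z_v)$, define over $\mathbb F_2$
$$\pi(z)=\sum_v z_v,\qquad y(z)=\sum_v z_vh_v.$$

Suppose that two tuples are confusable at a receiver requesting $x_u$. Take a layer in which they differ at $u$, and call its two values $z,z'$. Apart from $u$, they differ only at messages unknown to that receiver. If $\pi(z)=\pi(z')$, the number of these other differences is odd. For each coordinate $a$ outside the receiver's set $Z$, we then have
$$(y(z)+y(z'))_a=(h_u)_a+((h_u)_a+1)=1.$$
Therefore either $\pi(z)\ne\pi(z')$ or $d(y(z),y(z'))\ge k-r$.

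For $(\sigma,w)\in\mathbb F_2\times\mathbb F_2^k$, say that $z$ *passes* $(\sigma,w)$ if $\pi(z)=\sigma$ and $d(y(z),w)<(k-r)/2$. By the triangle inequality, $z$ and $z'$ cannot both pass. So if we choose one pair $(\sigma,w)$ for each layer, the tuples that pass in every layer form an independent set of $\Gamma_t(mF)$.

Choose these pairs independently and uniformly. For a fixed $z$, the distance $d(y(z),w)$ is binomial with parameters $k$ and $1/2$. Each of its values has probability at most $1/\sqrt k=1/(4r)$. It therefore lies within $r/2$ of $k/2$ with probability at most $(r+1)/(4r)\le1/2$. By symmetry, it is below $(k-r)/2$ with probability at least $1/4$. Hence a fixed tuple passes in all layers with probability at least $8^{-mt}$.

Passing depends only on the $(k+1)mt$ bits given by $\pi$ and $y$ in all layers. Make $T=8^{mt}(k+1)mt$ independent choices. The expected number of values of these bits that never pass is at most
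$$2^{(k+1)mt}(1-8^{-mt})^T\le(2/e)^{(k+1)mt}<1.$$
Thus $\chi(\Gamma_t(mF))\le T$. Since $k+1\le17r^2$ and $\log(mt)\le mt-1$, we get $\lceil\log T\rceil\le2\log r+4mt+5$. ∎

### B. Proof of Lemma 3

Fix a non-zero element of $\mathbb F_2^t$. Let $e_u$ be the tuple with this element at $u$ and zeros elsewhere. If $u$ and $v$ clash, then $e_u$ and $e_v$ are confusable at $u$. It suffices to show that the graph of clashes cannot be colored with $r+1$ colors.

Choose unit vectors $v_1,\dots,v_k\in\mathbb R^{r+1}$ of which any $r+1$ are linearly independent. By compactness, there is $\eta>0$ such that, for every $p\in\mathbb S^r$, the set
$$Z(p)=\{a:|\langle p,v_a\rangle|\le\eta\}$$
has at most $r$ elements. Put $h(p)_a=1$ if $\langle p,v_a\rangle\ge0$, and $h(p)_a=0$ otherwise. Map $p$ to the vertex $(h(p),Z(p))$.

Suppose that $\|p+p'\|\le\eta$. If $h(p)_a=h(p')_a$, then
$$|\langle p,v_a\rangle|+|\langle p',v_a\rangle|=|\langle p+p',v_a\rangle|\le\eta,$$
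so $a\in Z(p)\cap Z(p')$. Hence the images of $p$ and $p'$ clash. They are distinct because $k>r$.

A coloring with $r+1$ colors would pull back to a partition of $\mathbb S^r$ into $r+1$ classes. The closure of one class contains antipodal points. That class then contains $p,p'$ with $\|p+p'\|\le\eta$, a contradiction. ∎

### C. Proof of Lemma 4

Identify $\mathbb F_2^k$ with $\{-1,1\}^k$. The tuples $e_h$ and $e_{h'}$ are confusable whenever $d(h,h')\ge k-r$. So a proper coloring of $\Gamma_t(Q_r)$ partitions the cube into non-empty classes $A_1,\dots,A_T$, none containing such a pair, where $T$ is at most the number of colors. Define
$$f_\tau(y)=d(-y,A_\tau)-d(y,A_\tau).$$
Each $f_\tau$ is odd and changes by at most 2 when one coordinate changes. Also $f_\tau(y)\ge r+1$ for $y\in A_\tau$.

We use the parametrization of Hobby and Rice [14]. Given $z\in\mathbb S^T$, cut $[0,k]$ into consecutive intervals of lengths $kz_0^2,\dots,kz_T^2$, and give the $j$-th interval the sign of $z_j$. Let $\mu_a(z)$ be the integral of this sign function over $[a-1,a]$. The map $\mu:\mathbb S^T\to[-1,1]^k$ is continuous and odd. As there are at most $T$ cut points, at most $T$ coordinates of $\mu(z)$ differ from $\pm1$.

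Let $Y\in\{-1,1\}^k$ have independent coordinates with means $\mu_a(z)$. The map $z\mapsto(\mathbb Ef_\tau(Y))_{\tau\le T}$ is continuous and odd, so it vanishes at some $z$. Fix this $z$.

McDiarmid's inequality [15] states that a function of independent variables, with bounded differences $c_a$, exceeds its mean by at least $\theta$ with probability at most $\exp(-2\theta^2/\sum_a c_a^2)$. At most $T$ coordinates of $Y$ are non-constant, so
$$1=\sum_\tau\Pr[Y\in A_\tau]\le\sum_\tau\Pr[f_\tau(Y)\ge r+1]\le T e^{-r^2/(2T)}.$$
Thus $2T\ln T\ge r^2$. If $T<r^2$, this gives $T\ge r^2/(4\ln r)$. If $T\ge r^2$, the same bound is immediate. ∎

## Appendix B: Proof of Theorem 4

Take an optimal code, with lengths $p_1,\dots,p_K$. Let $\mathcal U$ be the set of senders outside $\mathcal O$.

### A. The boxes

Fix all messages except those of one private sub-problem $D_i$. Only the word of sender $i$ can now vary, so it must properly color $\Gamma_t(D_i)$. In particular, $p_i\ge\ell_i$, and
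$$\ell^\star\ge\ell_1+\dots+\ell_K. \tag{8}$$

From now on, set all messages of $D_i$ to zero for $i\in\mathcal O$. For a value $w$ of the common messages, let $B_i(w)$ be the set of words that sender $i$ can emit. Put
$$\chi_i=\begin{cases}\chi(\Gamma_t(D_i)),&i\in\mathcal U,\\ 1,&i\in\mathcal O.\end{cases}$$
Then $|B_i(w)|\ge\chi_i$. The private messages vary independently, so every element of $B_1(w)\times\dots\times B_K(w)$ is transmitted for some tuple with common part $w$.

Suppose that $w$ and $w'$ are adjacent in $\Gamma_t(D_c)$. A common receiver knows no private messages other than those we have fixed. Hence every remaining tuple with common part $w$ is confusable with every remaining tuple with common part $w'$. The two product sets are therefore disjoint.

For each $w$, choose a box $B(w)$ inside its product set, with sides of sizes exactly $\chi_1,\dots,\chi_K$. Each box occupies a fraction $2^{-g}$ of the $2^{\ell^\star}$ possible codewords, where
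$$g=\ell^\star-\sum_{i\in\mathcal U}\log\chi_i\ge0.$$
Since $\log\chi_i>\ell_i-1$ for $i\in\mathcal U$,
$$\ell^\star\ge g+\sum_{i\in\mathcal U}\ell_i-K. \tag{9}$$

### B. Meeting all the boxes

Let $M$ be the number of distinct boxes $B(w)$. We have $M\ge2$, because $\Gamma_t(D_c)$ has an edge. Choose $n=\lceil2^g\ln M\rceil$ codewords independently and uniformly. A given box contains none of them with probability $(1-2^{-g})^n<1/M$. So some set of at most $n$ codewords meets every box.

Color $w$ by a chosen codeword in $B(w)$. Adjacent values have disjoint boxes, so this coloring is proper. Therefore $2^{\ell_c-1}<\chi(\Gamma_t(D_c))\le n$. As $2^{\ell_c-1}$ is an integer, it is at most $n-1<2^g\ln M$. This gives
$$g>\ell_c-1-\log\ln M. \tag{10}$$

### C. Counting the boxes

Let $m=\max_{i\in\mathcal U}\ell_i$, with $m=0$ if $\mathcal U$ is empty. Every $\chi_i$ is at most $2^m$. Using $\binom Nj\le(eN/j)^j$, we obtain
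$$\ln M\le\sum_{i=1}^K\chi_i\Big(1+\ln\frac{2^{p_i}}{\chi_i}\Big)\le2^m(K+g).$$
If $g<\ell_c$, then (10) gives
$$g\ge\ell_c-m-1-\log(K+\ell_c).$$
This inequality is trivially true if $g\ge\ell_c$. Substituting it in (9) yields
$$\ell^\star\ge\ell_c+\sum_{i\in\mathcal U}\ell_i-m-\log(K+\ell_c)-K-1.$$
Together with (8), this proves (5), because
$$\Lambda_H(\boldsymbol\ell)=\max\Big\{\sum_{i=1}^K\ell_i,\ \ \ell_c+\sum_{i\in\mathcal U}\ell_i-m\Big\}. \tag{11}$$

Now let $\mathcal O=\emptyset$. There are $2^{tn_c}$ values of $w$, so $\ln M\le tn_c$. Then (9) and (10) give (6).

Finally, an induced $R(a)$ gives $2^{ta}$ pairwise confusable values of $w$. Their boxes are disjoint, so $g\ge ta$. Now (9) gives (7). ∎

## Appendix C: Proofs of Theorems 5 and 6

### A. Ingredients for the proofs

Both lemmas below hold with or without shared requests.

**Lemma 5.** Let $S$ be non-empty and put $a=\lfloor(\ell(S)-1)/t\rfloor$. Suppose that the receivers of $R(a)$ know all messages of $S$. Then one sender can serve $S$ and $R(a)$ together with $\ell(2S)$ bits.

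*Proof.* Let $\phi(x,x')$ be an optimal encoder for $2S$. For fixed $x$, the map $x'\mapsto\phi(x,x')$ properly colors $\Gamma_t(S)$. Its image $C(x)$ therefore has more than $2^{\ell(S)-1}\ge2^{ta}$ elements.

Order each $C(x)$, and regard the messages of $R(a)$ as an index $j\in\{1,\dots,2^{ta}\}$. Transmit the $j$-th element of $C(x)$. This word equals $\phi(x,x')$ for some $x'$, so the receivers of $S$ decode as in the first copy of $2S$. The receivers of $R(a)$ know $x$, and hence recover $j$. ∎

**Lemma 6.** Fix $H$, $t$, a positive vector $L$ and a number $E\ge t$. Let $s_i\in[0,L_i]$ satisfy $\sum_i s_i\le L_c$, with $s_i>0$ for at most one $i\notin\mathcal O$. For each non-mutual sender with $s_i>0$, suppose that there is a non-empty problem $S_i$ with
$$|\ell(S_i)-s_i|\le E,\qquad \ell(2S_i)\le s_i+E.$$
Then there is a problem with fully-participated interaction and digraph $H$ such that:

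- $\ell_i=L_i+O(E)$ for $i\le K$, and $\ell_c=L_c+O(KE)$;
- $\ell^\star\le\Sigma(L)-\sum_i s_i+O(KE)$;
- $D_c$ contains an induced $R(a)$ with $ta\ge L_c-\sum_i s_i$.

Its sub-problems are disjoint unions of copies of the $S_i$ and problems without side-information.

*Proof.* For each sender, we choose a private part $X_i$ and a common part $Y_i$. Both are empty if $s_i=0$. Otherwise there are three cases.

1. If $i$ is mutual, take $X_i=Y_i=R(\lfloor s_i/t\rfloor)$. Sender $i$ transmits the bitwise XOR of the two parts. Each side knows the messages of the other and can decode.
2. If $i\in\mathcal O$ is not mutual, take $X_i=S_i$ and $Y_i=R(\lfloor(\ell(S_i)-1)/t\rfloor)$. Sender $i$ uses Lemma 5.
3. If $i\notin\mathcal O$, take $X_i=Y_i=S_i$. Sender $i$ uses an optimal code for $2S_i$.

In every case, both $\ell(X_i)$ and $\ell(Y_i)$ equal $s_i+O(E)$, and sender $i$ serves both parts with at most $s_i+E$ bits. Put
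$$a_i=\lfloor(L_i-s_i)/t\rfloor+1,\qquad a=\Big\lfloor\Big(L_c-\sum_i s_i\Big)\Big/t\Big\rfloor+1,$$
and define
$$D_i=X_i\sqcup R(a_i),\qquad D_c=Y_1\sqcup\dots\sqcup Y_K\sqcup R(a).$$
Add the fully-participated interaction prescribed by $H$. Send the messages of the $R(a_i)$ and of $R(a)$ uncoded. Summing the lengths gives the bound on $\ell^\star$.

At most one $Y_i$ has side-information within it, since the third case occurs at most once. Lemma 1 therefore gives the stated values of $\ell_i$ and $\ell_c$. ∎

### B. Proof of Theorem 5

By (5) and separate coding, every attainable value lies in $[\Lambda_H(b),\Sigma(b)]$.

Suppose that amounts $s_i\in[0,b_i]$ have sum at most $b_c$, and that at most one of them is positive outside $\mathcal O$. Suppose also that all positive amounts at non-mutual senders equal one number $s$.

Take $S$ from Proposition 1, and put
$$\lambda=\ell(S)/s,\qquad E=t+\ell(2S)-\ell(S).$$
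Then $\lambda\to\infty$ and $E=o(\lambda)$. If no non-mutual sender has a positive amount, simply let $\lambda\to\infty$ with $E=t$. Apply Lemma 6 to $L=\lambda b$ and the amounts $\lambda s_i$, with every $S_i$ equal to $S$. This gives undirected sub-problems with
$$\boldsymbol\ell/\lambda\to b,\qquad \limsup\ \ell^\star/\lambda\le\Sigma(b)-\sum_i s_i. \tag{12}$$

For (i), let $b^\star\in[\Lambda_H(b),\Sigma(b)]$. Assign the amount $s=\Sigma(b)-b^\star$ to a sender with the largest $b_i$, and zero to the others. This is allowed because $s\le\min\{b_c,\max_i b_i\}$. By (12), $\limsup\ell^\star/\lambda\le b^\star$. The problem $D_c$ contains an induced $R(a)$ with $ta\ge\lambda(b_c-s)$. So (7) gives $\liminf\ell^\star/\lambda\ge b^\star$.

For (ii), use the given split. The right side of (12) is then $\Lambda_H(b)$, and (5) gives the reverse inequality. When $b_1=\dots=b_K$, dividing the total amount equally over $W$ gives a suitable split. ∎

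### C. Proof of Theorem 6

Take any split $(s_i)$ of $L$. For each $s_i>0$, put $r_i=\lceil2^{s_i/2}\rceil\ge2$ and $S_i=Q_{r_i}$. Then $s_i\le2\log r_i\le s_i+2$. Lemmas 4 and 2 give
$$s_i-2-\log(s_i+2)\le\ell(S_i)\le\ell(2S_i)\le s_i+8t+7.$$
So Lemma 6 applies with $E=8t+7+\log(\Sigma(L)+2)$. It gives the required sub-problem lengths, and
$$\ell^\star\le\Lambda_H(L)+O(KE).$$

By (11), $|\Lambda_H(\boldsymbol\ell)-\Lambda_H(L)|$ is at most the sum of the absolute differences of the entries, which is $O(KE)$. The error term in (5) is also $O(KE)$. Hence $\ell^\star\ge\Lambda_H(L)-O(KE)$. ∎
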